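# A Short Proof of the Convergence Bound for Federated Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on federated stochastic gradient Langevin dynamics (FSGLD) bounds the mean squared error of a time average, assuming three derivatives of the solution to a Poisson equation. Its published proof imports a general result whose standard derivation needs a fourth-order Taylor expansion. We give a short, self-contained proof. One explicit convolution makes the contribution of the Gaussian noise exact. The rest takes two first-order Taylor expansions and one martingale, and no fourth derivative is used. The resulting bound also shows how the quality of the likelihood surrogates affects the bias. We state the moment conditions explicitly and show by example that the theorem fails without conditions of this kind.

## 1 Introduction

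Stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011) samples approximately from a posterior using mini-batch gradients. When the data are spread over heterogeneous clients, these gradients can be very noisy. FSGLD (el Mekkaoui et al., 2021) reduces the noise with a surrogate for each client's likelihood. Theorem 2 of that paper states that after $T$ steps of size $h$,

$$
\mathbb E(\hat\phi-\bar\phi)^2\le C\left(\frac1{mT}\sum_s\frac{N_s^2}{f_s}\epsilon_s^2+\frac1{hT}+h^2\right),\tag{1}
$$

with $C$ independent of $T$ and $h$. The notation is recalled below.

The published proof estimates the gradient variance and leaves the rest to a theorem of Chen et al. (2015). That theorem starts from a one-step expansion with remainder $O(h^2)$. The usual derivation (Mattingly et al., 2010; Vollmer et al., 2016) expands the Poisson solution to fourth order and sorts the terms into several martingales and remainder sums. The hypotheses of (1) provide only three derivatives.

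We avoid that expansion. We replace the Poisson solution $\psi$ by a nearby function whose expected change under a Gaussian step is *exactly* $\frac h2\Delta\psi$. Only the gradient step is left to approximate. It has length $O(h)$, so a linear approximation is enough. The proof uses no earlier convergence theorem, no diffusion process, and no derivative of the drift.

One hypothesis needs repair. The printed regularity conditions do not control the gradient of the log-prior, and they can be read as giving only a second moment of the function that bounds $\psi$. Either omission makes (1) false. We therefore assume that both quantities have bounded moments of every order along the chain.

Section 2 fixes the notation and Section 3 constructs the modified function. Section 4 states the assumptions and the theorem. Section 5 gives examples, Section 6 discusses related work, and Section 7 concludes. Complete proofs are in the appendices.

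## 2 Background and notation

Let $p(\theta|\mathbf x)\propto p(\theta)\prod_i p(x_i|\theta)$ be a posterior on $\mathbb R^d$, and let $b=\nabla\log p(\cdot|\mathbf x)$. For a smooth test function $\phi$ and a chain $(\theta_t)_{t\ge0}$, put

$$
\bar\phi=\int\phi(\theta)\,p(\theta|\mathbf x)\,d\theta,\qquad \hat\phi=\frac1T\sum_{t=1}^T\phi(\theta_t).
$$

The Poisson equation is

$$
\mathcal L\psi:=\tfrac12\,b\cdot\nabla\psi+\tfrac12\Delta\psi=\phi-\bar\phi.\tag{2}
$$

We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 2.1 FSGLD

The data are divided into shards $\mathbf x_1,\dots,\mathbf x_S$ of sizes $N_1,\dots,N_S$. Shard $s$ has a likelihood surrogate $q_s$, and $q=\prod_s q_s$.

Step $t$ selects a shard $s_t$, equal to $s$ with probability $f_s>0$. It then draws $m$ points $x_{t,1},\dots,x_{t,m}$ from that shard, uniformly with replacement. With an independent $Z_t\sim\mathcal N(0,I)$, the update is

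$$
\theta_{t+1}=\theta_t+\frac h2G_t+\sqrt h\,Z_t,
$$

where

$$
G_t=\nabla\log p(\theta_t)+\nabla\log q(\theta_t)+\frac1m\sum_{j=1}^m\frac{N_{s_t}\nabla\log p(x_{t,j}|\theta_t)-\nabla\log q_{s_t}(\theta_t)}{f_{s_t}}.\tag{3}
$$

As in the original proof of (1), the shard is drawn afresh at every step. Remark 3 treats repeated updates on one client. We write $\mathbb E_t$ for expectation given $\theta_0$ and all draws made before step $t$.

## 3 Smoothing the Poisson solution

Define a kernel $\kappa$ on $\mathbb R^d$ by its Fourier transform,

$$
\hat\kappa(\xi)=\frac{w}{e^w-1},\qquad w=\frac{|\xi|^2}2.
$$

The function $w/(e^w-1)$ is smooth and equals $1$ at $w=0$. It decays exponentially as $w\to\infty$, as do all its derivatives. Hence $\kappa$ is a real, even Schwartz function, and

$$
\int\kappa(z)\,dz=1,\qquad\int z\,\kappa(z)\,dz=0.\tag{4}
$$

**Lemma 1.** *Let $\psi\in C^3(\mathbb R^d)$ and its derivatives up to order three grow at most polynomially. Set*

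$$
H(\theta)=\int\psi(\theta+\sqrt h\,z)\,\kappa(z)\,dz,\qquad F=H-\frac h2\Delta\psi.\tag{5}
$$

*Then $\mathbb E\,F(\theta+\sqrt h\,Z)=H(\theta)$ for every $\theta$, where $Z\sim\mathcal N(0,I)$.*

**Remark 1 (Why $\psi$ is modified).** With three derivatives, a Gaussian step changes $\psi$ in expectation by $\frac h2\Delta\psi+O(h^{3/2})$. The function $h^{3/2}\cos(\theta/\sqrt h)$ attains this error at $\theta=0$. Summing such errors gives $h$ in place of $h^2$ in (1). For $F$, the expected change is $H-F=\frac h2\Delta\psi$, with no error.

## 4 Analysis

### 4.1 Assumptions

**Assumption 1.** For all $\theta$ and all $x_i\in\mathbf x_s$, we have $|\nabla\log p(x_i|\theta)|\le\gamma_s$. Each $\log q_s$ is differentiable and $\ell_s$-Lipschitz.

**Assumption 2.** Equation (2) has a solution $\psi\in C^3$. There are a function $\Gamma\ge1$ and a constant $c_0\ge1$ such that:

1. $|D^k\psi|\le\Gamma$ for $k=0,1,2,3$;
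2. $\Gamma(\lambda\theta+(1-\lambda)\theta')\le c_0\,(\Gamma(\theta)+\Gamma(\theta'))$ for all $\theta,\theta'$ and $\lambda\in[0,1]$;
3. for each $p<\infty$, the norms $\|\Gamma(\theta_t)\|_p$ and $\|b(\theta_t)\|_p$ are bounded uniformly in $t$ and in the step sizes considered.

Assumption 1 and conditions 1 and 2 are those of el Mekkaoui et al. They write $|D^k\psi|\le C_k\Gamma^{p_k}$, which takes our form when $\Gamma$ is replaced by a multiple of $1+\Gamma^{\max_k p_k}$. Condition 3 is the repaired moment condition from the introduction. We do not need their further assumption comparing $(G_t-b)\cdot\nabla\psi$ with $|G_t-b|$.

### 4.2 Convergence of FSGLD

By Assumption 1, the following measures of surrogate error are finite:

$$
\epsilon_s^2=\sup_\theta\frac1{N_s}\sum_{x_i\in\mathbf x_s}\Big|\nabla\log p(x_i|\theta)-\frac{\nabla\log q_s(\theta)}{N_s}\Big|^2,\qquad
\delta_s=\sup_\theta|\nabla\log p(\mathbf x_s|\theta)-\nabla\log q_s(\theta)|.
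$$

Jensen's inequality gives $\delta_s\le N_s\epsilon_s$. Put

$$
\sigma^2=\frac1m\sum_s\frac{N_s^2}{f_s}\epsilon_s^2+\sum_s\frac{\delta_s^2}{f_s},\qquad B=2\max_s\frac{N_s\gamma_s+\ell_s}{f_s}.
$$

**Lemma 2.** *Under Assumption 1, $\mathbb E_tG_t=b(\theta_t)$, $\;|G_t-b(\theta_t)|\le B$, and $\mathbb E_t|G_t-b(\theta_t)|^2\le\sigma^2$.*

Below, constants and the symbol $\lesssim$ depend only on $d$, the constants in Assumption 2, the order of the moment being taken, and an upper bound for $hB^8$. For $h\le1$, that upper bound can be taken to be $B^8$, so constants never depend on $t$, $T$ or $h$.

Lemma 1 requires polynomial growth, which a cutoff provides.

**Lemma 3.** *Let Assumptions 1 and 2 hold and let $h\le1$. There are a function $\tilde\psi\in C^3$, a constant $r$, and functions $V_t$ of $\theta_t$ with $\|V_t\|_p\lesssim1$ for every $p<\infty$, such that*

$$
|D^k\tilde\psi(\theta_t+\sqrt h\,z)|\le V_t\,(1+|z|)^r\qquad(z\in\mathbb R^d,\ 0\le k\le3)\tag{6}
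$$

*and $\|\mathcal L\tilde\psi(\theta_t)-\mathcal L\psi(\theta_t)\|_2\lesssim h$.*

For the usual choices of $\Gamma$, this lemma is immediate. If $\Gamma(\theta+y)\le c\,\Gamma(\theta)(1+|y|)^r$, take $\tilde\psi=\psi$ and $V_t=c\,\Gamma(\theta_t)$. This covers powers of $1+|\theta|$ and powers of the Lyapunov functions of Teh et al. (2016), whose square roots are Lipschitz. Appendix C is needed only to allow every $\Gamma$ in Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, independent of $T$ and $h$, such that*

$$
\mathbb E(\hat\phi-\bar\phi)^2\le C\left(\frac1{hT}+(1+\sigma^2)^2h^2\right).\tag{7}
$$

*In particular, (1) holds. When $hB^8\le1$, the constant in (7) depends only on $d$ and the constants in Assumption 2.*

**Remark 2 (The role of the surrogates).** The first term of (1) is not needed. The surrogates enter (7) through the bias, and Section 5.3 shows that the factor $(1+\sigma^2)^2$ has the right order. Choosing $q_s\propto p(\mathbf x_s|\cdot)$ gives $\delta_s=0$, which removes the part of $\sigma^2$ that larger mini-batches cannot reduce.

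**Remark 3 (Delayed communication).** The algorithm of el Mekkaoui et al. also lets a client make several consecutive updates, a case their proof does not treat. If one client makes all $T$ updates, then (1) is false (Section 5.3). For a fixed number of updates per round, Appendix E proves (1) under the extra condition that each $\nabla\log p(\mathbf x_s|\cdot)-\nabla\log q_s$ is Lipschitz.

## 5 Examples

All examples have $d=1$ and $h\le1$. In the first two, the likelihoods and surrogates are constant and $\phi=\mathcal L\psi$. Integration by parts gives $\bar\phi=0$.

### 5.1 The prior gradient must be controlled

Take $p(\theta)\propto\exp(-e^{\theta^4})$, $\psi=\sin$, $\Gamma\equiv1$ and $\theta_0=0$. Every assumption holds except the moment bound on $b$. Here

$$
\phi(\theta)=-2\theta^3e^{\theta^4}\cos\theta-\tfrac12\sin\theta
$$

and $\theta_1\sim\mathcal N(0,h)$. The mean squared error at $T=1$ is infinite.

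### 5.2 A second moment of $\Gamma$ is not enough

Take a standard Gaussian prior, $\psi=e^\theta$ and $\Gamma=2\cosh\theta$, so that $\phi=\frac12(1-\theta)e^\theta$. Let $\theta_0$ have density proportional to $x^{-3/2}e^{-2x}$ on $[1,\infty)$.

The state $\theta_t$ is $(1-h/2)^t\theta_0$ plus an independent centered Gaussian of variance at most $4/3$. So $\|\Gamma(\theta_t)\|_2$ and all moments of $b(\theta_t)$ are uniformly bounded. Restricting to $\theta_0\ge4$ and $Z_0\ge0$ gives

$$
\mathbb E\,\phi(\theta_1)^2\gtrsim\int_4^\infty x^{1/2}e^{-hx}\,dx\gtrsim h^{-3/2}.
$$

This contradicts (1) at $T=1$ as $h\to0$.

### 5.3 Non-IID shards

Take a standard Gaussian prior, $\theta_0=0$, constant surrogates, and two equally likely shards. Each shard consists of copies of one point, and the two shard log-likelihoods are $\pm a\theta/2$. Then $G_t=-\theta_t\pm a$ for every $m$.

The gradient variance is $a^2$, whereas $m^{-1}\sum_sN_s^2\epsilon_s^2/f_s=a^2/m$. So the second sum in $\sigma^2$ cannot be dropped. It is missing from the original variance estimate, which treats the points of a mini-batch as independent although they share a shard.

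For $\phi=\theta^2$, Assumption 2 holds with $\psi=-\theta^2$ and $\Gamma=2(1+\theta^2)$, uniformly over $ha^2\le1$. The recursion $\mathbb E\theta_{t+1}^2=(1-h/2)^2\,\mathbb E\theta_t^2+h+h^2a^2/4$ gives

$$
\lim_{T\to\infty}\mathbb E\hat\phi-\bar\phi=\frac{h(1+a^2)}{4-h}.
$$

Since $a^2\le\sigma^2\le2a^2$, the last term of (7) is attained up to a constant. If one client instead keeps the chain forever, the chain is eventually centered at $\pm a$, and the limiting bias is at least $a^2$ for every $h$.

## 6 Related work

**Poisson equations for time averages.** Telescoping a Poisson solution along a numerical trajectory is the method of Mattingly et al. (2010), and we follow it. Their proof, on the torus, uses four derivatives, four martingales and three remainder sums. Vollmer et al. (2016) extend it to SGLD on $\mathbb R^d$. Chen et al. (2015) list three derivatives but start from an $O(h^2)$ one-step expansion of $\psi$, which three derivatives alone do not provide (Remark 1). Lemma 2 is a standard variance calculation, along the lines of Dubey et al. (2016) and el Mekkaoui et al. (2021).

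**Modified test functions.** Perturbing a test function to cancel an unwanted term is a classical device (Papanicolaou et al., 1977). The function $w/(e^w-1)$ generates the Bernoulli numbers, which appear in the Euler–Maclaurin formula and in weak backward error analysis (Debussche and Faou, 2012).

The closest construction we know is the discrete Poisson solution of Ye and Zhou (2024), applied to SGLD by Ye et al. (2026). Formally, it applies $z/(e^z-1)$ to the Poisson solution with $z=h\mathcal L$. Controlling it requires derivative estimates for the Langevin semigroup, proved under smoothness and convexity conditions on the potential. Our $F$ takes $z=h\Delta/2$ instead, so its estimates come from a fixed convolution kernel.

**First-order bias with little smoothness.** Pedrotti and Whalley (2026) and Paulin and Whalley (2026) prove Wasserstein bias bounds of order $h$, for exact and stochastic gradients respectively. They assume a strongly convex potential with Lipschitz gradient. Xin and Zhang (2026) use heat semigroup expansions to study Moreau–Yosida Langevin sampling. These results concern the law of the chain and have different hypotheses from (1).

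## 7 Conclusion

Once the Gaussian step is handled exactly, the FSGLD bound follows from linear approximation and the orthogonality of martingale differences. The proof uses the gradient estimator only through Lemma 2. Constant surrogates therefore give the corresponding bound for distributed SGLD, and a single shard gives the bound for SGLD.

## A Proof of Lemma 1: The Gaussian step

Let $g$ be the standard Gaussian density, so that $\hat g=e^{-w}$. The identity $e^{-w}\hat\kappa=\hat\kappa-we^{-w}$ says that $g*\kappa=\kappa+\frac12\Delta g$. Therefore

$$
\mathbb E\,H(\theta+\sqrt h\,Z)=H(\theta)+\frac12\int\psi(\theta+\sqrt h\,z)\,\Delta g(z)\,dz=H(\theta)+\frac h2\,\mathbb E\,\Delta\psi(\theta+\sqrt h\,Z).
$$

The first equality uses Fubini's theorem and the second integrates by parts twice. Polynomial growth justifies both. Moving the last term to the left proves the lemma. ∎

## B Proof of Lemma 2: Mean and variance of the gradient

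Let $A_t$ be the last term of (3). Given the past and $s_t=s$, it is the average of $m$ independent, identically distributed vectors. Each has norm at most $B/2$, second moment at most $N_s^2\epsilon_s^2/f_s^2$, and mean

$$
\big(\nabla\log p(\mathbf x_s|\theta_t)-\nabla\log q_s(\theta_t)\big)/f_s.
$$

Averaging over $s$ gives $\mathbb E_tA_t=\nabla\log p(\mathbf x|\theta_t)-\nabla\log q(\theta_t)$. Hence $G_t-b(\theta_t)=A_t-\mathbb E_tA_t$. This vector is conditionally centered, has norm at most $B$, and has conditional second moment at most

$$
\mathbb E_t|A_t|^2\le\sum_sf_s\left(\frac{N_s^2\epsilon_s^2}{mf_s^2}+\frac{\delta_s^2}{f_s^2}\right)=\sigma^2.\qquad∎
$$

## C Proof of Lemma 3: Cutoff for a general $\Gamma$

Let $n=\lceil h^{-1/2}\rceil$ and $\rho=\sqrt{nh}$, so that $n^{-1/2}\le\rho\le2n^{-1/2}$. Let $K_u$ be the closed convex hull of $\{\Gamma\le u\}$. By Carathéodory's theorem, $d$ applications of condition 2, and continuity of $D^k\psi$, we have $|D^k\psi|\le(2c_0)^du$ on $K_u$ for $k\le3$. Let $U_t$ be the least integer $u\ge1$ such that $K_u$ contains the closed ball of radius $4\rho$ about $\theta_t$.

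**The tail of $U_t$.** Write $\theta_{t+n}=\theta_t+\rho Z+Y$, where $Z\sim\mathcal N(0,I)$ is independent of $\theta_t$ and $Y=\frac h2\sum_{j=t}^{t+n-1}G_j$. Since $B\lesssim h^{-1/8}\le n^{1/4}$, for every $p$ we have

$$
\|Y\|_p\lesssim\rho^2(1+B)\lesssim\rho\,n^{-1/4}.
$$

If $U_t>u$, a separating hyperplane gives a unit vector $e$ with $e\cdot(v-\theta_t)\le4\rho$ for all $v\in K_u$. Given $\theta_t$, the event $e\cdot Z>5$ has a fixed positive probability. On this event, either $|Y|>\rho$ or $\theta_{t+n}\notin K_u$. By Markov's inequality, for every $p$ and all integers $1\le u\le n$,

$$
\mathbb P(U_t>u)\lesssim\mathbb P(|Y|>\rho)+\mathbb P(\Gamma(\theta_{t+n})>u)\lesssim u^{-p}.\tag{8}
$$

So every moment of $\min(U_t,n)$ is uniformly bounded.

**The cutoff.** Consider the set of points whose closed $2\rho$-ball lies in $K_n$. Let $\chi$ be its indicator convolved with a standard mollifier of radius $\rho$, and put $\tilde\psi=\chi\psi$. The function $\chi$ is supported in $K_n$ and satisfies $|D^k\chi|\lesssim\rho^{-k}\le n^{k/2}$. Thus $|D^k\tilde\psi|\lesssim n^{5/2}$ everywhere, for $k\le3$.

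If $U_t\le n$, then $\tilde\psi=\psi$ on the $\rho$-ball about $\theta_t$. The left side of (6) is then $\lesssim U_t$ for $|z|\le\sqrt n$, and $\lesssim n^{5/2}\le|z|^5$ for larger $|z|$. If $U_t>n$, we use the bound $n^{5/2}$ for all $z$. So (6) holds with $r=5$ and $V_t$ a constant multiple of $\min(U_t,n)^{5/2}$.

Finally, $\mathcal L\tilde\psi(\theta_t)-\mathcal L\psi(\theta_t)$ is bounded in $L^4$ and vanishes unless $U_t>n$. By Hölder's inequality and (8) with $p=8$, its $L^2$ norm is $\lesssim n^{-2}\le h$. ∎

## D Proof of Theorem 1: Convergence of FSGLD

By (2), we have $\hat\phi-\bar\phi=T^{-1}\sum_{t=1}^T\mathcal L\psi(\theta_t)$. Assumption 2 bounds each summand in $L^2$, which proves (7) when $h>1$ or $hT<1$. So suppose $h\le1\le hT$.

By Lemma 3, replacing $\psi$ by $\tilde\psi$ changes this average by $O(h)$ in $L^2$. Make this replacement, drop the tilde, and define $H$ and $F$ by (5). Write $b_t=b(\theta_t)$. Lemma 2 gives $\sqrt h\,|G_t|\lesssim1+|b_t|$.

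The kernel $\kappa$ decays rapidly and $1+|z+z'|\le(1+|z|)(1+|z'|)$. Hence $F$, $\nabla F$ and $D^2H$ also satisfy the bound in (6), up to a constant. By (4) and Taylor's formula,

$$
|\nabla H(\theta_t)-\nabla\psi(\theta_t)|=\left|\int\Big[\nabla\psi(\theta_t+\sqrt h\,z)-\nabla\psi(\theta_t)-\sqrt h\,D^2\psi(\theta_t)z\Big]\kappa(z)\,dz\right|\lesssim hV_t.\tag{9}
$$

**One step.** Put

$$
R_t=F(\theta_{t+1})-F(\theta_t)-h\,\mathcal L\psi(\theta_t).
$$

The mean value theorem gives $|R_t|\lesssim\sqrt h\,V_t(1+|b_t|+|Z_t|)^{r+1}$.

To compute $\mathbb E_tR_t$, integrate over $Z_t$ using Lemma 1 and substitute $F(\theta_t)=H(\theta_t)-\frac h2\Delta\psi(\theta_t)$. The Laplacians cancel. Since $\mathbb E_tG_t=b_t$, we are left with

$$
\mathbb E_tR_t=\mathbb E_t\Big[H\big(\theta_t+\tfrac h2G_t\big)-H(\theta_t)-\tfrac h2G_t\cdot\nabla H(\theta_t)\Big]+\tfrac h2\,b_t\cdot\big(\nabla H(\theta_t)-\nabla\psi(\theta_t)\big).
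$$

Apply Taylor's formula to the first term and (9) to the second. As $\mathbb E_t|G_t|^2\le|b_t|^2+\sigma^2$, this gives

$$
|\mathbb E_tR_t|\lesssim h^2(1+\sigma^2)\,V_t(1+|b_t|)^{r+2}.
$$

By Hölder's inequality,

$$
\|R_t\|_2\lesssim\sqrt h,\qquad\|\mathbb E_tR_t\|_2\lesssim h^2(1+\sigma^2).\tag{10}
$$

**Summation.** Telescoping gives

$$
h\sum_{t=1}^T\mathcal L\psi(\theta_t)=F(\theta_{T+1})-F(\theta_1)-\sum_{t=1}^T(R_t-\mathbb E_tR_t)-\sum_{t=1}^T\mathbb E_tR_t.
$$

The two boundary terms are bounded in $L^2$. The martingale differences $R_t-\mathbb E_tR_t$ are orthogonal and have norm at most $\|R_t\|_2$. Dividing by $hT\ge1$ and using (10), we obtain

$$
\Big\|\frac1T\sum_{t=1}^T\mathcal L\psi(\theta_t)\Big\|_2\lesssim\frac{1+\sqrt{hT}+Th^2(1+\sigma^2)}{hT}\lesssim\frac1{\sqrt{hT}}+h(1+\sigma^2).
$$

Adding the $O(h)$ cutoff error and squaring proves (7).

Finally, $\sigma^2\le2\sum_sN_s^2\epsilon_s^2/f_s$, and this bound does not depend on $T$, $h$ or $m$. The first term of (1) is nonnegative, so (7) implies (1). ∎

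## E More details on Remark 3

Suppose each selected client makes $\tau$ consecutive updates, and Assumptions 1 and 2 hold for this chain. Given $s_t=s$, the mean of $G_t$ is $b(\theta_t)+e_s(\theta_t)$. By Appendix B, $|e_s|\le B$ and $\sum_sf_se_s=0$. The extra condition in Remark 3 makes each $e_s$ Lipschitz. Constants may now also depend on $\tau$, $B$, $\sigma$ and these Lipschitz constants.

The proof of Lemma 3 is unchanged. Repeat Appendix D with $s_t$ included in the conditioning and with $b_t+e_{s_t}(\theta_t)$ in place of $b_t$. For $h\le1\le hT$, it gives

$$
\Big\|\frac1T\sum_{t=1}^T\big(\mathcal L\psi+\tfrac12e_{s_t}\cdot\nabla\psi\big)(\theta_t)\Big\|_2\lesssim\frac1{\sqrt{hT}}+h.
$$

It remains to bound the average of $(e_{s_t}\cdot\nabla\psi)(\theta_t)$. Let $y_t$ be the state at the start of the current round plus the Gaussian increments of that round before step $t$. Then $\|\theta_t-y_t\|_p\lesssim h$ for every $p$. By (6) and the Lipschitz condition, replacing $\theta_t$ by $y_t$ changes each summand by $O(h)$ in $L^2$.

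Given the earlier rounds, $y_t$ is independent of $s_t$. Since $\sum_sf_se_s=0$, the sums of $(e_{s_t}\cdot\nabla\psi)(y_t)$ over successive rounds are martingale differences, and they are bounded in $L^2$. They contribute $O(T^{-1/2})$ to the average. As $T^{-1/2}\le(hT)^{-1/2}$, the bound (1) follows. ∎
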